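# A Short Convergence Proof for Labeled Graph Clustering via Projected Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Clusters can be recovered from noisy pairwise labels by projected gradient descent on a membership matrix. Lim and Calvez (2018) proved that, under a generalized stochastic block model, this non-convex method converges linearly once it is started near the ground truth. Their proof combines a bound on the step length with local descent and smoothness inequalities. We give a proof that needs none of these estimates. It compares each gradient step with an explicit matrix that projects onto the ground truth, and then uses only that the projection is nonexpansive. The theorem follows with its original hypotheses, step size and rate. The same argument allows larger steps, which lower the iteration bound from $O(\kappa^3r^2\log\frac1\varepsilon)$ to $O(\kappa r\log\frac1\varepsilon)$ for $r$ clusters whose sizes differ by a factor of at most $\kappa$.

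## 1 Introduction

Labeled graph clustering asks for a partition of $n$ nodes, given one observed label for each pair. A label may record an edge, a weight, a missing observation or a history of interactions. In the generalized stochastic block model, its distribution depends only on whether the two nodes share a cluster.

Lim et al. (2014) showed that a semidefinite program recovers the clusters exactly in this model under a signal-to-noise condition. Lim and Calvez (2018) proposed the much cheaper iteration $F\mapsto\Pi_{\mathcal F}(F+\eta WF)$, where $W$ holds the weights of the labels and $\mathcal F$ is the set of row-stochastic matrices. Their main result (Theorem 2 there) says that, under the same condition, the iteration converges linearly from a neighborhood of the true membership matrix $F^*$.

Their proof follows the framework of Chen and Wainwright (2015). After bounding the noise, it shows that one step cannot travel far (their Lemma 3). It proves a local descent inequality by expanding a quadratic form over within-cluster and between-cluster pairs (Lemma 4). A smoothness estimate transfers that inequality between consecutive iterates (Lemma 5), and a final recursion balances the resulting terms.

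We replace these steps with one observation. There is a fixed positive definite matrix $A$ such that, for every $F\in\mathcal F$ near $F^*$, each row of

$$N=WF+A(F-F^*)$$

is largest in the column of the true cluster. Therefore $F^*+\eta N$ projects onto $F^*$. The gradient step $F+\eta WF$ differs from this point by exactly $(I-\eta A)(F-F^*)$, so the error contracts. The only outside results we use are the matrix Bernstein inequality, which the original proof also uses, and the basic properties of projection onto a convex set.

Section 1.1 discusses earlier work and Section 2 recalls the model and the algorithm. Section 3 contains the theorem and its complete proof. Section 4 considers the running time.

### 1.1 Related Works

The model and the signal-to-noise condition are taken from Lim et al. (2014). The algorithm and the theorem are due to Lim and Calvez (2018), and theirs is the only earlier proof we know. Our Lemmas 1 and 2 are their first two lemmas, which we prove afresh. Two elementary ingredients of our Lemma 3 also occur in their descent lemma: the Cauchy–Schwarz inequality over a cluster, and the bound $|F_{ik}-F^*_{ik}|\le1$.

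Comparing a projected gradient step with a fixed point through nonexpansiveness is the classical argument for strongly convex problems (Levitin and Polyak, 1966; Bertsekas, 1999). It does not apply directly here, since it produces the matrix $I+\eta W$, whose norm exceeds one. We let the comparison point move with the iterate, using the slack in the optimality condition at $F^*$. Such slack is familiar from work on active constraints and sharp minima (Burke and Moré, 1988; Burke and Ferris, 1993).

Closest in spirit are the analyses of projected power methods by Chen and Candès (2018) for joint alignment and by Wang et al. (2021) for clusters of equal size. The latter combine a row-wise margin at the ground truth with an operator norm bound and a Lipschitz-like property of a discrete projection. Score margins also underlie the recent analysis of variational EM by Liu et al. (2026). These works treat different iterations. What we add is the correction $A(F-F^*)$, which keeps the margin in every row throughout the neighborhood, whatever the number and sizes of the clusters.

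## 2 Problem Setup and Algorithm

The $n\ge2$ nodes are divided into clusters $\mathcal I_1,\dots,\mathcal I_r$ of sizes $K_1,\dots,K_r$. Put $K=\min_kK_k$ and $\kappa=\max_kK_k/K$, so that $n\le\kappa rK$. The membership matrix $F^*\in\{0,1\}^{n\times r}$ has $F^*_{ik}=1$ exactly when $i\in\mathcal I_k$. The matrix $Y^*=F^*F^{*\top}$ then indicates the pairs that share a cluster.

The labels $\Omega_{ij}$, $i\le j$, are independent. Each has distribution $\mu$ if $Y^*_{ij}=1$ and distribution $\nu$ otherwise.

### 2.1 Weights

A real function $w$ on the labels defines the symmetric matrix $W_{ij}=W_{ji}=w(\Omega_{ij})$. Suppose that $|w|\le b$ almost everywhere under $\mu$ and $\nu$, and let $V=\max\{\mathrm{Var}_\mu w,\mathrm{Var}_\nu w\}$. The two hypotheses of Lim and Calvez (2018) are

$$E:=\mathbb E_\mu w=-\mathbb E_\nu w>0 \tag{1}$$

and, for a sufficiently large universal constant $c$,

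$$E\ge c\,\frac{b\log n+\sqrt{nV\log n}}{K}. \tag{2}$$

Write $J$ for the $n\times n$ all-ones matrix and $Z=W-\mathbb EW$ for the noise. By (1),

$$W=2EY^*-EJ+Z. \tag{3}$$

### 2.2 Projected Gradient Descent

Let $\mathcal F$ be the set of $n\times r$ matrices whose rows are probability vectors, and let $\Pi_{\mathcal F}$ be the projection onto $\mathcal F$ in the Frobenius norm $\|\cdot\|_{\mathrm F}$. Given $F^0\in\mathcal F$ and a step size $\eta>0$, the algorithm computes

$$F^{t+1}=\Pi_{\mathcal F}(F^t+\eta WF^t),\qquad t=0,1,\dots \tag{4}$$

Since $\mathcal F$ is closed and convex, the projection has two standard properties (Bertsekas, 1999, Section 2.1), where $\langle X,X'\rangle=\mathrm{trace}(X^\top X')$:

- **(P1)** If $P\in\mathcal F$ and $\langle X-P,\,G-P\rangle\le0$ for all $G\in\mathcal F$, then $\Pi_{\mathcal F}(X)=P$.
- **(P2)** $\|\Pi_{\mathcal F}(X)-\Pi_{\mathcal F}(X')\|_{\mathrm F}\le\|X-X'\|_{\mathrm F}$ for all $X,X'$.

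### 2.3 Initialization

The convergence theorem takes the closeness of $F^0$ to the ground truth as a hypothesis. In a separate result, Lim and Calvez (2018, Theorem 3) show that spectral clustering supplies such an $F^0$ under a strengthening of (2). We do not use that result.

## 3 Main Results

We write $\|\cdot\|_{\mathrm{op}}$ for the operator norm and $\|\cdot\|_\infty$ for the largest absolute value of an entry. The error of $F\in\mathcal F$ is measured by

$$d(F,F^*)=\min_{\bar F\in\mathcal E(Y^*)}\|F-\bar F\|_{\mathrm F},\qquad \mathcal E(Y^*)=\{\bar F\in\mathcal F:\bar F\bar F^\top=Y^*\}.$$

The minimum only accounts for the numbering of the clusters.

**Lemma 1.** *Every $\bar F\in\mathcal E(Y^*)$ is obtained by permuting the columns of $F^*$.*

*Proof.* Since $Y^*_{ii}=1$, each row of $\bar F$ is a probability vector of Euclidean length one, hence a standard basis vector. Rows $i$ and $j$ coincide exactly when $Y^*_{ij}=1$. □

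Part (b) of the following theorem is Theorem 2 of Lim and Calvez (2018). We obtain it as a special case of part (a).

**Theorem 1.** *Assume (1) and (2) with $c\ge48$. With probability at least $1-n^{4-c/6}$, the iterates (4) satisfy the following, simultaneously for all $F^0\in\mathcal F$ and all $\eta$.*

*(a) If $d(F^0,F^*)\le\frac18\sqrt K$ and $0<\eta\le\frac1{En}$, then for all $t\ge0$,*

$$d(F^t,F^*)\le\Big(1-\frac{\eta EK}{4}\Big)^t d(F^0,F^*).$$

*(b) If $d(F^0,F^*)\le\frac1{10}\sqrt K$ and $\eta=\frac{K}{35E\sqrt\kappa\,n^2}$, then for all $t\ge0$,*

$$d(F^t,F^*)^2\le\Big(1-\frac1{350\kappa^3r^2}\Big)^t d(F^0,F^*)^2.$$

For any $\gamma>0$, taking $c=48+6\gamma$ makes the failure probability less than $n^{-\gamma}$. This is the meaning of "high probability" in the original statement. The starting point may depend on $W$.

### 3.1 Preliminary Lemmas

Randomness enters only through the next lemma. Its proof uses the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4, applied to both signs). Let $X_l$ be finitely many independent, centered, symmetric $m\times m$ random matrices with $\|X_l\|_{\mathrm{op}}\le L$ almost surely and $\|\sum_l\mathbb EX_l^2\|_{\mathrm{op}}\le v$. Then for $s>0$,

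$$\mathbb P\Big(\Big\|\sum_lX_l\Big\|_{\mathrm{op}}\ge s\Big)\le2m\exp\Big(-\frac{s^2/2}{v+Ls/3}\Big). \tag{5}$$

**Lemma 2.** *Assume (1) and (2) with $c\ge48$. With probability at least $1-n^{4-c/6}$,*

$$\|Z\|_{\mathrm{op}}\le\frac{EK}4\qquad\text{and}\qquad\|ZF^*\|_\infty\le\frac{EK}4. \tag{6}$$

*Proof.* The matrix $Z$ is the sum of the independent centered matrices $Z_{ij}(e_ie_j^\top+e_je_i^\top)$, $i<j$, and $Z_{ii}e_ie_i^\top$. Each has norm at most $2b$. Their expected squares sum to the diagonal matrix with entries $\sum_j\mathbb EZ_{ij}^2\le nV$. Likewise, each of the $nr$ entries $(ZF^*)_{ik}=\sum_{j\in\mathcal I_k}Z_{ij}$ is a sum of independent centered scalars bounded by $2b$, with total variance at most $nV$. So (5) applies with $L=2b$ and $v=nV$, once with $m=n$ and $nr$ times with $m=1$.

Take $s=EK/4$. Condition (2) gives $nV\le16s^2/(c^2\log n)$ and $b\le4s/(c\log n)$, whence

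$$v+\frac{Ls}3\le\Big(\frac{16}c+\frac83\Big)\frac{s^2}{c\log n}\le\frac{3s^2}{c\log n}.$$

By a union bound, (6) fails with probability at most $(2n+2nr)\,n^{-c/6}\le n^{4-c/6}$. □

Now define

$$A=\frac{EK}2I+EJ-Z,\qquad\text{so that by (3)}\qquad W+A=2EY^*+\frac{EK}2I. \tag{7}$$

Adding $A$ to $W$ removes the terms $-EJ$ and $Z$, whose effect on an individual row can be large. The multiple of the identity makes $A$ positive definite when (6) holds.

**Lemma 3.** *Assume (1) and (6). Let $F\in\mathcal F$, and suppose that $\Delta=F-F^*$ satisfies $\|\Delta\|_{\mathrm F}\le\frac18\sqrt K$. Then for every $\eta>0$,*

$$\Pi_{\mathcal F}(F^*+\eta WF+\eta A\Delta)=F^*.$$

*Proof.* Let $N=WF+A\Delta=WF^*+(W+A)\Delta$. By (7),

$$N=(\mathbb EW)F^*+R,\qquad R=ZF^*+2EY^*\Delta+\frac{EK}2\Delta.$$

Fix a node $i$, say $i\in\mathcal I_a$. For every column $k$ we have $|\Delta_{ik}|\le1$ and, by Cauchy–Schwarz,

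$$|(Y^*\Delta)_{ik}|=\Big|\sum_{j\in\mathcal I_a}\Delta_{jk}\Big|\le\sqrt{K_a}\,\|\Delta\|_{\mathrm F}\le\frac{K_a}8.$$

With (6), this gives $|R_{ik}|\le\frac{EK}4+\frac{EK_a}4+\frac{EK}2=\frac E4(K_a+3K)$. Row $i$ of $(\mathbb EW)F^*$ equals $EK_a$ in column $a$ and $-EK_k$ in each column $k\ne a$. Hence, for $k\ne a$,

$$N_{ia}-N_{ik}\ge E(K_a+K_k)-\frac E2(K_a+3K)=\frac E2(K_a+2K_k-3K)\ge0.$$

So $F^*$ selects a largest entry in every row of $N$. The rows of any $G\in\mathcal F$ are probability vectors, and therefore $\langle N,G\rangle\le\langle N,F^*\rangle$. Now apply (P1) with $X=F^*+\eta N$ and $P=F^*$. □

### 3.2 Proof of Theorem 1

By Lemma 2 it suffices to prove both claims when (6) holds. By Lemma 1 we may renumber the clusters so that $d(F^0,F^*)=\|F^0-F^*\|_{\mathrm F}$, and this does not affect (6).

**(a)** Put $\Delta^t=F^t-F^*$ and $\delta=\eta EK/4$, so that $0<\delta\le\frac14$. Since $0\preceq J\preceq nI$ and $\|Z\|_{\mathrm{op}}\le EK/4$, the eigenvalues of the symmetric matrix $A$ lie in $[\frac{EK}4,\,En+\frac{3EK}4]$. As $\eta En\le1$, those of $I-\eta A$ lie in $[-3\delta,\,1-\delta]$. Thus $\|I-\eta A\|_{\mathrm{op}}\le1-\delta$.

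If $\|\Delta^t\|_{\mathrm F}\le\frac18\sqrt K$, then Lemma 3 and (P2) give

$$\begin{aligned}
\|\Delta^{t+1}\|_{\mathrm F}
&=\big\|\Pi_{\mathcal F}(F^t+\eta WF^t)-\Pi_{\mathcal F}(F^*+\eta WF^t+\eta A\Delta^t)\big\|_{\mathrm F}\\
&\le\|(I-\eta A)\Delta^t\|_{\mathrm F}\\
&\le(1-\delta)\|\Delta^t\|_{\mathrm F}.
\end{aligned}$$

In particular $\|\Delta^{t+1}\|_{\mathrm F}\le\frac18\sqrt K$, so by induction the contraction holds at every step. Hence $d(F^t,F^*)\le\|\Delta^t\|_{\mathrm F}\le(1-\delta)^td(F^0,F^*)$.

**(b)** This step size is at most $1/(En)$, so (a) applies. Using $n\le\kappa rK$ and $\kappa\ge1$,

$$\delta=\frac{K^2}{140\sqrt\kappa\,n^2}\ge\frac1{140\kappa^{5/2}r^2}\ge\frac1{350\kappa^3r^2}.$$

Squaring the bound in (a) and using $(1-\delta)^2\le1-\delta$ gives the claim. □

## 4 Discussion and Future Work

Once the noise is bounded, local convergence comes down to comparing two entries in a row and bounding the eigenvalues of one matrix. The algorithm is unchanged, so we refer to Lim and Calvez (2018) for experiments.

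Lim and Calvez also asked whether the dependence of their rate on the number of clusters can be improved. With $\eta=1/(En)$, Theorem 1(a) gives the contraction factor $1-\frac K{4n}\le1-\frac1{4\kappa r}$. The error therefore falls to a fraction $\varepsilon$ of its initial value within $O(\kappa r\log\frac1\varepsilon)$ iterations, each costing $O(rn^2)$ operations. For bounded $\kappa$, this improves their bound of $O(r^3n^2\log\frac1\varepsilon)$ operations to $O(r^2n^2\log\frac1\varepsilon)$.

This is still a factor $r$ above the benchmark $O(rn^2\log\frac1\varepsilon)$ that they mention. In our proof the loss comes from the rank-one term $EJ$ in $A$, which limits the step size to order $1/(En)$. Treating that direction separately is a natural next step.

## References

Bertsekas, D. P. (1999). *Nonlinear Programming*. Athena Scientific, second edition.

Burke, J. V. and Ferris, M. C. (1993). Weak sharp minima in mathematical programming. *SIAM Journal on Control and Optimization*, 31(5):1340–1359.

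Burke, J. V. and Moré, J. J. (1988). On the identification of active constraints. *SIAM Journal on Numerical Analysis*, 25(5):1197–1211.

Chen, Y. and Candès, E. J. (2018). The projected power method: An efficient algorithm for joint alignment from pairwise differences. *Communications on Pure and Applied Mathematics*, 71(8):1648–1714.

Chen, Y. and Wainwright, M. J. (2015). Fast low-rank estimation by projected gradient descent: General statistical and algorithmic guarantees. arXiv:1509.03025.

Levitin, E. S. and Polyak, B. T. (1966). Constrained minimization methods. *USSR Computational Mathematics and Mathematical Physics*, 6(5):1–50.

Lim, S. H. and Calvez, G. (2018). Labeled graph clustering via projected gradient descent. In *Proceedings of the 21st International Conference on Artificial Intelligence and Statistics*, PMLR 84, pages 1988–1997.

Lim, S. H., Chen, Y., and Xu, H. (2014). Clustering from labels and time-varying graphs. In *Advances in Neural Information Processing Systems*, pages 1188–1196.

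Liu, B., Wang, J., and Yue, M.-C. (2026). Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434.

Wang, P., Liu, H., Zhou, Z., and So, A. M.-C. (2021). Optimal non-convex exact recovery in stochastic block model via projected power method. In *Proceedings of the 38th International Conference on Machine Learning*, PMLR 139. arXiv:2106.05644.
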